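# One Test Suffices: A Short Proof of High-Probability Best-of-Both-Worlds Regret for Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit multi-armed bandits whose losses may be negative and unbounded, subject only to a known bound on their $(1+v)$-th moments. Cheng, Zhou, and Ji (2024) proved that one algorithm can attain, with high probability, both $\widetilde O(T^{\frac1{1+v}})$ regret against an oblivious adversary and polylogarithmic regret in a stochastic environment. We give a short, self-contained proof of this best-of-both-worlds (BOBW) theorem through a simpler algorithm. The algorithm maintains an upper confidence bound on its own regret and switches to exponential weights if this bound exceeds a fixed budget. The only probabilistic inequality we use is Ville's. The proof also saves several logarithmic factors, replaces the dependence on the smallest gap by a sum over individual gaps, and covers adaptive adversaries.

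## 1 Introduction

In the multi-armed bandit (MAB) problem, a learner picks one of $K$ actions in each of $T$ rounds and sees only the loss of that action. Its *regret* compares its total loss with that of the best fixed action. The achievable regret is logarithmic in $T$ when the loss distributions are fixed (the stochastic regime) and polynomial when they may change (the adversarial regime). A *best-of-both-worlds* algorithm nearly attains both rates without being told the regime (Bubeck & Slivkins, 2012).

For heavy-tailed losses, Bubeck et al. (2013) identified the rates in the stochastic regime. Huang et al. (2022) obtained BOBW bounds in expectation under a sign condition on the tail of the best action. Cheng et al. (2024) removed that condition and proved bounds that hold *with high probability*. Later, Zhao et al. (2025) removed it for Follow-the-Regularized-Leader (FTRL), with bounds in expectation.

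The high-probability proof is long. Its algorithm, SAO-HT, runs three consistency tests and switches to log-barrier mirror descent with increasing learning rates when one of them fires. The analysis must show that the tests stay silent on stochastic losses and that their silence limits adversarial regret. It must also control mirror descent under heavy tails. This leads to our question: *how much of this machinery does the theorem need?*

We show that little is needed. Our contributions are the following.

- **One test.** We test the regret itself, through an upper confidence bound. The adversarial guarantee before the switch then follows from the definition of the test. On stochastic losses the test stays silent, because the uncertainty about a bad action is paid for by the negative regret against it.
- **An elementary fallback.** Exponential weights with a multiplicative bonus replaces mirror descent. Its analysis consists of two one-step expectations, with no Bregman divergence, truncated simplex, learning-rate schedule, or Freedman-type inequality.
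- **A stronger conclusion.** We recover every guarantee in Theorems 1 and 2 of Cheng et al. (2024). We also obtain the refined gap dependence and the extension to adaptive adversaries, both of which they left open.

The guarantees are attained by a new algorithm; we do not reanalyze SAO-HT. Table 1 compares the results, and Appendix A credits the ideas we borrow.

**Table 1:** BOBW bounds with no sign condition on the tails. Here $u=1$, $\theta=\frac v{1+v}$, the failure probability is $1/T$, and factors depending only on $v$ are omitted.

| Source | Adversarial | Stochastic | High-prob. |
|:--|:-:|:-:|:-:|
| Cheng et al. (2024) | $K^\theta T^{1-\theta}\log K\log^4T$ | $K\Delta^{-1/v}\log K\log^4T$ | ✓ |
| Zhao et al. (2025) | $K^\theta T^{1-\theta}$ | $\sum_{i\ne i^*}\Delta_i^{-1/v}\log T$ | ✗ |
| **Theorem 2** | $K^\theta T^{1-\theta}\log^\theta T$ | $\sum_{i:\Delta_i>0}\Delta_i^{-1/v}\log^2T$ | ✓ |

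## 2 Problem Setup

Let $2\le K\le T$. Round $t\in[T]$ proceeds as follows.

1. Based on the past, the learner chooses a distribution $w_t$ on $[K]$, and the environment chooses loss distributions $P_{t,1},\dots,P_{t,K}$.
2. An action $a_t\sim w_t$ is drawn. Independently of this draw, so are the losses $\ell_{t,i}\sim P_{t,i}$.
3. The learner observes $\ell_{t,a_t}$.

We write $\mathbb E_t$ for expectation given everything that precedes the draws of round $t$. A sequence is *predictable* if its $t$-th term is determined before these draws, and *adapted* if it is determined once they are made.

**Assumption 1.** For known $u>0$ and $v\in(0,1]$, we have $\mathbb E_t|\ell_{t,i}|^{1+v}\le u^{1+v}$ for all $t$ and $i$.

The means $\mu_{t,i}:=\mathbb E_t\ell_{t,i}$ therefore lie in $[-u,u]$. The (pseudo-)regret is
$$R_T:=\sum_{t=1}^T\mu_{t,a_t}-\min_{i}\sum_{t=1}^T\mu_{t,i}.$$
We consider two regimes.

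- **Stochastic regime:** each action has a fixed loss distribution with mean $\mu(i)$. Put $\Delta_i:=\mu(i)-\min_j\mu(j)$ and $\Delta:=\min_{i:\Delta_i>0}\Delta_i$. The optimal action need not be unique.
- **Adversarial regime:** the distributions are arbitrary and may depend on the past. This includes oblivious adversaries.

**Additional Notations.** The learner divides every loss by $u$, so we take $u=1$ except in the statement of Theorem 2 and the remarks after it. Given a failure probability $\zeta\in(0,1)$, define
$$\theta:=\frac v{1+v},\qquad L:=\log\frac{20KT}\zeta,\qquad \epsilon(n):=3\Big(\frac Ln\Big)^\theta,\qquad W:=T\epsilon(T/K)=3(KL)^\theta T^{1-\theta}.$$
Thus $\epsilon(n)$ is the accuracy obtainable from $n$ samples, and $W$ is the target adversarial regret. Note that $\theta=v(1-\theta)\le\frac12$, that $L\ge2$, and that $n\mapsto n\epsilon(n)$ is increasing and concave. Finally, let
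$$I_{t,i}:=\mathbb I\{a_t=i\},\qquad \widehat\ell_{t,i}:=\frac{\ell_{t,i}I_{t,i}}{w_{t,i}},\qquad \mathrm{Reg}_{t,i}:=\sum_{s\le t}\big(\langle w_s,\mu_s\rangle-\mu_{s,i}\big).$$
Our algorithms keep every $w_{t,i}$ positive, so
$$\mathbb E_t\widehat\ell_{t,i}=\mu_{t,i},\qquad \mathbb E_t|\widehat\ell_{t,i}|^{1+v}\le w_{t,i}^{-v}.\tag{1}$$

## 3 High-probability Regret in the Adversarial Regime

We first introduce the two inequalities on which the paper rests (Section 3.1) and then the fallback algorithm (Section 3.2). The proofs are in Appendix B.

### 3.1 Technical Challenges and Insights

Large negative estimates destabilize exponential weights. Clipping them restores stability but biases the estimates of rarely played actions. A Catoni-type inequality handles stability, bias, and random fluctuation together. Let $\psi(x):=\max\{-1,\min\{1,x\}\}$.

**Lemma 1.** *For all real $x$, $\;e^{\pm\psi(x)}\le1\pm x+|x|^{1+v}$.*

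The second inequality turns one-step expectations into high-probability bounds.

**Lemma 2.** *Let $(Y_t)$ be adapted and $(c_t)$ predictable, with $\mathbb E_te^{Y_t}\le1+c_t$. With probability at least $1-e^{-L}$,*
$$\sum_{s\le t}Y_s\le\sum_{s\le t}c_s+L\qquad\text{for all }t\le T.$$

For a learning rate $\eta>0$, Lemma 1 and Eq. (1) give
$$\mathbb E_te^{\pm\psi(\eta\widehat\ell_{t,i})}\le1\pm\eta\mu_{t,i}+b_{t,i},\qquad\text{where } b_{t,i}:=\eta^{1+v}w_{t,i}^{-v}.\tag{2}$$
The error $b_{t,i}$ can be large for a single action. However, the learner knows it, and its average under $w_t$ is small. We can therefore afford to return it to each action as a bonus.

### 3.2 Algorithm and Regret Guarantee

---

**Algorithm 1** Clipped exponential weights, started after round $\tau$

Set $\eta=3L/W$ and $z_{\tau,i}=1$ for all $i$. For $t=\tau+1,\dots,T$:

1. Play $a_t\sim w_t$, where $w_{t,i}=z_{t-1,i}/\sum_jz_{t-1,j}$.
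2. Set $z_{t,i}=z_{t-1,i}F_{t,i}$, where $F_{t,i}:=(1+2b_{t,i})\,e^{-\psi(\eta\widehat\ell_{t,i})}$.

---

If $W>T$, every algorithm satisfies $R_T\le2T<2W$. In the adversarial regime it therefore suffices to treat $W\le T$.

**Theorem 1.** *Suppose $W\le T$. Let the learner play arbitrarily up to a stopping time $\tau\in\{0,\dots,T\}$ and run Algorithm 1 afterwards. With probability at least $1-(K+2)e^{-L}$,*
$$R_T\le\max_i\mathrm{Reg}_{\tau,i}+5W.$$

Taking $\tau=0$ gives $R_T\le5W$ with probability at least $1-\zeta$. This implies the bound in Theorem 1 of Cheng et al. (2024).

## 4 High-probability Regret in Both Worlds

We state the main theorem, describe the algorithm (Section 4.1), and then analyze it (Section 4.2).

**Theorem 2.** *Under Assumption 1, for any $\zeta\in(0,1)$, Algorithm 2 has the following guarantees with probability at least $1-\zeta$. In the adversarial regime,*
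$$R_T\le138\,u\,(KL)^{\frac v{1+v}}\,T^{\frac1{1+v}}.$$
*In the stochastic regime, each action with $\Delta_i>0$ is played at most $3L(1+\log T)(27u/\Delta_i)^{1+1/v}$ times, and hence*
$$R_T\le3L(1+\log T)\sum_{i:\Delta_i>0}\frac{(27u)^{1+1/v}}{\Delta_i^{1/v}}.$$
*For $\zeta=1/T$, both regret bounds hold for $\mathbb E[R_T]$ after adding $2u$.*

*Remark* 1. Since $L=O(\log(T/\zeta))$, these bounds imply those in Theorem 2 of Cheng et al. (2024), namely
$$O\Big(uK^{\frac v{1+v}}T^{\frac1{1+v}}\log K\,\log^2T\,\log^2\tfrac T\zeta\Big)\quad\text{and}\quad O\Big(\frac{Ku^{1+1/v}}{\Delta^{1/v}}\log K\,\log T\,\log^3\tfrac T\zeta\Big).$$
As in their footnote 2, the second expression hides a factor $e^{O(1/v)}$. Their statement prints the gap term as $(u^{1+1/v}/\Delta)^{1/v}$. We use the form derived in their Eqs. (70) and (72), which scales correctly with the losses. The two forms agree when $u=1$.

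*Remark* 2. For losses in $[0,1]$, take $u=v=1$. Theorem 2 then gives $O(\log^2(T/\zeta)/\Delta_i^2)$ plays of each suboptimal action and $O(\sqrt{KT\log(T/\zeta)})$ regret against adaptive adversaries. This meets the guarantee conjectured by Auer & Chiang (2016, Section 2.4).

### 4.1 Algorithm Overview

**One estimator.** Let $(X_s)$ be adapted, with predictable bounds $\sigma_s>0$ such that $\mathbb E_s|X_s|^{1+v}\le\sigma_s$. Put $V_t:=\sum_{s\le t}\sigma_s$ and $m_t:=(V_t/L)^{1-\theta}$. Let $M_t$ be the unique number of the form $2^j$, $j\in\mathbb Z$, in $[m_t,2m_t)$. We estimate $\sum_{s\le t}\mathbb E_sX_s$ by the clipped sum
$$\mathrm{Est}_t(X_s;\sigma_s):=M_t\sum_{s\le t}\psi(X_s/M_t).$$

**One test.** The algorithm performs successive elimination on an active set $A_t$. The counter $n_{t,i}$ records the total probability that action $i$ has received while active. After elimination the counter freezes, and the action is played with probability $n_{t,i}/t$. These occasional plays let the algorithm bound its regret against *every* action, using the statistic $U_t$ below.

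---

**Algorithm 2** Elimination with a regret test

Set $A_1=[K]$ and $n_{0,i}=0$ for all $i$. For $t=1,\dots,T$:

1. **Play** $a_t\sim w_t$ and update the counters, where
$$w_{t,i}=\frac{n_{t-1,i}}t+\frac{\mathbb I\{i\in A_t\}}{|A_t|}\Big(1-\sum_j\frac{n_{t-1,j}}t\Big),\qquad n_{t,i}=n_{t-1,i}+w_{t,i}\mathbb I\{i\in A_t\}.$$
2. **Eliminate.** For $i\in A_t$, let $\widehat\mu_{t,i}=\mathrm{Est}_t(\ell_{s,i}I_{s,i};w_{s,i})/n_{t,i}$. Set
$$A_{t+1}=\Big\{i\in A_t:\ \widehat\mu_{t,i}-\min_{j\in A_t}\widehat\mu_{t,j}\le4\epsilon(n_{t,i})\Big\}.$$
3. **Test.** Compute
$$\widehat S_t=\mathrm{Est}_t(\ell_{s,a_s};1),\qquad \widehat S_{t,i}=\mathrm{Est}_t(\widehat\ell_{s,i};w_{s,i}^{-v}),\qquad r_{t,i}=3L^\theta\Big(\sum_{s\le t}w_{s,i}^{-v}\Big)^{1-\theta}.$$
If $U_t:=\max_{i\in[K]}(\widehat S_t-\widehat S_{t,i}+r_{t,i})$ exceeds $39W$, leave the loop and run Algorithm 1 from round $t+1$ on.

---

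Let $\tau$ be the round in which the test fires, or $T$ if it never does. For $t\le\tau$, induction shows that $w_t$ is a probability vector and $\sum_in_{t,i}\le t$. It also shows that all active actions share the largest counter and hence the largest probability. Consequently,
$$w_{t,i}\ge\frac1K\ \text{ and }\ n_{t,i}\ge\frac tK\quad\text{if }i\in A_t,\qquad\qquad w_{t,i}=\frac{n_{t,i}}t\ge\frac1{KT}\quad\text{if }i\notin A_t.\tag{3}$$

### 4.2 Analysis

One concentration bound, proved in Appendix C, covers all the estimates.

**Lemma 3.** *For $(X_s,\sigma_s)$ as in Section 4.1, with probability at least $1-6Te^{-L}$,*
$$\Big|\mathrm{Est}_t(X_s;\sigma_s)-\sum_{s\le t}\mathbb E_sX_s\Big|\le3L^\theta V_t^{1-\theta}\qquad\text{for all $t\le T$ with }V_t\in[1/T,T^3].$$

Apply Lemma 3 to the $2K+1$ sequences in Algorithm 2. By Eq. (3), every $V_t$ that the algorithm uses lies in $[1/K,KT^2]\subseteq[1/T,T^3]$. Since $6T(2K+1)\le15KT$, the following *good event* has probability at least $1-\frac34\zeta$. For all $t\le\tau$ and all $i$,
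$$\Big|\widehat S_t-\sum_{s\le t}\langle w_s,\mu_s\rangle\Big|\le W,\qquad\Big|\widehat S_{t,i}-\sum_{s\le t}\mu_{s,i}\Big|\le r_{t,i},\tag{4}$$
and, in the stochastic regime,
$$|\widehat\mu_{t,i}-\mu(i)|\le\epsilon(n_{t,i})\qquad\text{if }i\in A_t.\tag{5}$$
Eq. (5) uses $\mathbb E_s[\ell_{s,i}I_{s,i}]=w_{s,i}\mu(i)$ and the fact that $\sum_{s\le t}w_{s,i}=n_{t,i}$ for active $i$.

We work on the good event from now on. Eq. (4) gives
$$\max_i\mathrm{Reg}_{t,i}-W\ \le\ U_t\ \le\ \max_i\big(\mathrm{Reg}_{t,i}+2r_{t,i}\big)+W.\tag{6}$$
The stochastic analysis uses the right inequality, and the adversarial analysis uses the left one.

#### 4.2.1 The Stochastic Regime

**Step 1: Counters determine gaps.** We claim that, for all $t\le\tau$,
$$\Delta_i\le9\epsilon(n_{t,i})\quad\text{for all }i,\qquad\qquad\Delta_i\ge2\epsilon(n_{t,i})\quad\text{for }i\notin A_t.\tag{7}$$
In any round $s\le\tau$, the active actions share one radius $\epsilon(n_{s,i})$. By Eq. (5), no optimal action is ever eliminated, and so the empirical gap in Line 2 is within $2\epsilon(n_{s,i})$ of $\Delta_i$. An action eliminated in round $s$ therefore has $\Delta_i>2\epsilon(n_{s,i})$. Its counter then freezes, which proves the second claim.

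An action that survives round $s$ has $\Delta_i\le6\epsilon(n_{s,i})$. If $n_{t,i}>2$, apply this to the round before the last round in $[t]$ in which $i$ was active. The counter was then at least $n_{t,i}-1\ge n_{t,i}/2$, so $\Delta_i\le6\sqrt2\,\epsilon(n_{t,i})\le9\epsilon(n_{t,i})$. If $n_{t,i}\le2$, then $\Delta_i\le2\le\epsilon(n_{t,i})$.

**Step 2: The test never fires.** Fix $s\le t\le\tau$. By Eqs. (3) and (7), each action in $A_s$ has gap at most $9\epsilon(s/K)$. For the remaining actions, Jensen's inequality and $\sum_jn_{s,j}\le s$ give
$$\sum_{j\notin A_s}w_{s,j}\Delta_j\le\frac9s\sum_{j=1}^Kn_{s,j}\,\epsilon(n_{s,j})\le9\epsilon(s/K).$$
Since $\sum_{s\le T}s^{-\theta}\le2T^{1-\theta}$, every action $i$ satisfies
$$\mathrm{Reg}_{t,i}=\sum_{s\le t}\sum_jw_{s,j}\Delta_j-t\Delta_i\le\sum_{s\le T}18\epsilon(s/K)-t\Delta_i\le36W-t\Delta_i.\tag{8}$$

Next we bound the radius. If $w_{s,i}\ge\omega$ for all $s\le t$, then $r_{t,i}\le t\epsilon(t\omega)$ by definition. By Eq. (3), we may take $\omega=1/K$ when $i\in A_t$, and $\omega=\min\{1/K,\,n_{t,i}/t\}$ otherwise. We have $t\epsilon(t/K)\le W$, and Eq. (7) gives $t\epsilon(n_{t,i})\le t\Delta_i/2$ when $i\notin A_t$. In both cases,
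$$2r_{t,i}\le2W+t\Delta_i.\tag{9}$$
The terms $t\Delta_i$ cancel when Eqs. (8) and (9) are added. Eq. (6) now gives $U_t\le39W$, so the test never fires and $\tau=T$.

**Step 3: Counting plays.** Let $\Delta_i>0$. Eq. (7) rearranges to $n_{T,i}\le L(27/\Delta_i)^{1+1/v}$. Summing separately over active and inactive rounds,
$$\sum_{t\le T}w_{t,i}\le n_{T,i}+\sum_{t=2}^T\frac{n_{T,i}}t\le(1+\log T)\,n_{T,i}.$$
Since $\mathbb E_te^{I_{t,i}}\le1+2w_{t,i}$, Lemma 2 gives $\sum_tI_{t,i}\le2\sum_tw_{t,i}+L$ for all $i$, except with probability $Ke^{-L}\le\zeta/4$. As $\Delta_i\le2$, we conclude that
$$\sum_{t\le T}I_{t,i}\le3L(1+\log T)(27/\Delta_i)^{1+1/v}.$$
Multiplying by $\Delta_i$ and summing over $i$ proves the stochastic bound.

#### 4.2.2 The Adversarial Regime

We may assume $W\le T$. If $\tau>1$, the test did not fire in round $\tau-1$, so Eq. (6) gives $\max_i\mathrm{Reg}_{\tau-1,i}\le40W$. The same bound is trivial if $\tau=1$. Round $\tau$ adds at most $2\le W$. By Theorem 1,
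$$R_T\le41W+5W=138(KL)^\theta T^{1-\theta},$$
except with additional probability $(K+2)e^{-L}\le\zeta/4$.

In each regime the total failure probability is at most $\zeta$. The bounds in expectation follow because $R_T\le2T$ always. Restoring the scale $u$ completes the proof of Theorem 2. $\square$

## 5 Conclusion

The high-probability BOBW theorem for heavy-tailed bandits follows from a scalar clipping inequality, Ville's inequality, and the cancellation between Eqs. (8) and (9). The learner does not need to check whether the losses look stochastic, only whether its regret is within budget.

Like SAO-HT, our algorithm needs to know $u$, $v$, and $T$, and it switches irreversibly. It would be interesting to find a regret test whose guarantee degrades smoothly when a stochastic environment is mildly corrupted.

## A Related Work

**Switching Algorithms.** Successive elimination is due to Even-Dar et al. (2006). Resampling eliminated actions at rate $1/t$ and switching once to an adversarial algorithm both come from SAO (Bubeck & Slivkins, 2012), which Cheng et al. (2024) extended to heavy tails. The SAPO algorithm of Auer & Chiang (2016) includes an observable regret-like statistic among its tests. It also uses negative regret against bad actions to pay for delayed detection, an idea related to our Step 2. Under full information, where regret is observable, Banerjee et al. (2024) switch once it crosses a threshold. Our addition is that, under bandit feedback, one upper confidence bound on the regret can replace all the consistency tests.

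**Bonuses in Adversarial Bandits.** Adding a bonus to exponential weights to obtain high-probability bounds goes back to Exp3.P (Auer et al., 2002). Zhao et al. (2025) use a bonus to offset clipping bias in heavy-tailed FTRL. Algorithm 1 uses one bonus for both purposes. Because it enters as the linear factor $1+2b_{t,i}$, no lower bound on $w_{t,i}$ is required.

**Expectation versus High Probability.** Auer & Chiang (2016) show that stochastic regret $O(\log^\beta T)$ with $\beta<2$ rules out $\widetilde O(\sqrt T)$ adversarial regret at confidence $1-1/T$, even for bounded losses. The $O(\log T)$-regret algorithms of Huang et al. (2022) and Zhao et al. (2025) therefore cannot supply the theorem studied here. The same result shows that, for $v=1$ and $\zeta=1/T$, the exponent in our $\log^2T$ bound cannot be lowered.

**Heavy-tailed Concentration.** Lemmas 1–3 follow the method of Catoni (2012), in the supermartingale form developed by Wang & Ramdas (2022). We claim no novelty for them and include their proofs for completeness.

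## B Omitted Details in Section 3

### B.1 The Two Inequalities

*Proof of Lemma 1.* As $\psi$ is odd, it suffices to treat the plus sign. For $|x|\le1$, we have $e^x\le1+x+x^2\le1+x+|x|^{1+v}$. For $x>1$, the right-hand side exceeds $3>e$. For $x<-1$, it is at least $1>e^{-1}$. $\square$

*Proof of Lemma 2.* Since $1+c_t\le e^{c_t}$, the process $\exp\big(\sum_{s\le t}(Y_s-c_s)\big)$ is a nonnegative supermartingale starting at $1$. Ville's inequality (Ville, 1939) states that such a process ever reaches a level $\lambda>0$ with probability at most $1/\lambda$. Take $\lambda=e^L$. $\square$

### B.2 Proof of Theorem 1

The condition $W\le T$ says that $(KL/T)^\theta\le\frac13$. Hence $L<T$ and
$$\eta=K^{-\theta}(L/T)^{1-\theta}\le(L/T)^\theta\le\tfrac13.$$
Moreover, $\eta^{1+v}=K^{-v}L/T$, and $\sum_jw_{t,j}^{1-v}\le K^v$ by concavity. Therefore
$$\sum_jw_{t,j}b_{t,j}\le L/T.\tag{10}$$
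In Steps 1 and 2 we apply Lemma 2 with $Y_t=c_t=0$ for $t\le\tau$. This is allowed because the event $\{t>\tau\}$ is determined before round $t$.

**Step 1: No single weight is too small.** By Eq. (2) and $1+\eta\mu_{t,i}\ge\frac12$,
$$\mathbb E_t\frac1{F_{t,i}}\le\frac{1+\eta\mu_{t,i}+b_{t,i}}{1+2b_{t,i}}\le1+\eta\mu_{t,i}.$$
For each $i$, Lemma 2 with $Y_t=-\log F_{t,i}$ gives
$$-\log z_{T,i}\le\eta\sum_{t>\tau}\mu_{t,i}+L.\tag{11}$$

**Step 2: The total weight is not too large.** Let $Z_t:=\sum_jz_{t,j}$, so that $Z_\tau=K$. By Eq. (2) and $e^{-\psi}\le e<3$, we have $\mathbb E_tF_{t,j}\le1-\eta\mu_{t,j}+7b_{t,j}$. Together with Eq. (10), this yields
$$\mathbb E_t\frac{Z_t}{Z_{t-1}}=\sum_jw_{t,j}\mathbb E_tF_{t,j}\le1-\eta\langle w_t,\mu_t\rangle+\frac{7L}T.$$
Lemma 2 with $Y_t=\log(Z_t/Z_{t-1})$ gives
$$\log Z_T\le\log K-\eta\sum_{t>\tau}\langle w_t,\mu_t\rangle+8L.\tag{12}$$

**Step 3: Passing to the played actions.** Since $|\eta\mu_{t,a_t}|\le\eta\le1$, Lemma 1 gives $\mathbb E_te^{\eta\mu_{t,a_t}}\le1+\eta\langle w_t,\mu_t\rangle+L/T$. Applying Lemma 2 over all $T$ rounds,
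$$\eta\sum_{t\le T}\big(\mu_{t,a_t}-\langle w_t,\mu_t\rangle\big)\le2L.\tag{13}$$

We have used Lemma 2 a total of $K+2$ times. Add Eqs. (11)–(13), and use $z_{T,i}\le Z_T$ and $\log K\le L$. For every $i$, we obtain
$$\sum_{t\le T}(\mu_{t,a_t}-\mu_{t,i})\le\mathrm{Reg}_{\tau,i}+\frac{12L}\eta\le\mathrm{Reg}_{\tau,i}+5W.\qquad\square$$

## C Omitted Details in Section 4

*Proof of Lemma 3.* Fix $M>0$. By Lemma 1, we may apply Lemma 2 with $Y_s=\pm\psi(X_s/M)$ and $c_s=\pm\mathbb E_sX_s/M+\sigma_s/M^{1+v}$. After multiplying by $M$, we find that with probability at least $1-2e^{-L}$,
$$\Big|M\sum_{s\le t}\psi(X_s/M)-\sum_{s\le t}\mathbb E_sX_s\Big|\le\frac{V_t}{M^v}+ML\qquad\text{for all }t\le T.$$
When $V_t\in[1/T,T^3]$, the threshold $M_t$ belongs to a deterministic set of at most $4\log_2T+2\le3T$ powers of two. A union bound over this set lets us substitute $M=M_t$. Since $m_t\le M_t<2m_t$, the right-hand side is then at most
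$$V_tm_t^{-v}+2m_tL=3L^\theta V_t^{1-\theta}.\qquad\square$$
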